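\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Av}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
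\newcommand{\sgn}{\mathrm{sign}}

\title{The Power of Membership Queries under Smoothed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership queries give large speedups for agnostic learning over the uniform distribution. Feldman \cite{Fel09} showed that these speedups disappear in the distribution-free setting, and Lange and Qiao \cite{LQ25} showed that they disappear even if the learner may test the distribution first. We show that they return once the examples contain some independent noise.

Start from an arbitrary unknown distribution on $\bits^n$ and flip each bit independently with probability $\sigma$. The learner never sees the points before the flips. Our main result is a Goldreich--Levin theorem for every distribution obtained this way. Given samples and queries to any bounded function $f$, we compute a list of $\poly(1/\eps)$ parities such that every parity having correlation $\eps$ with $f$ is within Hamming distance $O(d)$ of the list, where $d=\log(1/\eps)/\log\frac{1}{1-2\sigma}$. The running time is a fixed polynomial in $n$ and $1/\eps$ for all $\sigma$, and the radius is optimal up to a constant factor.

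It follows that parities are agnostically learnable over every such distribution in time $\poly(n/\eps)\cdot n^{O(d)}$, which is polynomial for constant $\sigma$ and $\eps$. A similar bound holds for decision trees and all classes of small spectral norm. Finally, we prove that the exponent $\Theta(d)$ is optimal, even for testable learners that only have to accept the uniform distribution. The lower bound assumes the hardness of sparse parities with noise, and it is unconditional for learners that combine statistical queries with unrestricted membership queries.
\end{abstract}

\section{Introduction}

An agnostic learner receives points from a distribution $\D$ on $\bits^n$, labeled by an arbitrary function $f$. It must find a hypothesis of error at most $\opt+\eps$, where $\opt$ is the least error in a given concept class. Suppose that $\D$ is uniform and that the learner may also make \emph{membership queries} (MQs) to $f$. Then the Goldreich--Levin algorithm \cite{GL89} finds all parities correlated with $f$ in polynomial time. This subroutine is behind the polynomial-time query learners for decision trees \cite{KM93,GKK08} and DNF formulas \cite{Jac97}, and nothing comparable is known from random examples alone.

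The weak point of these learners is their assumption on $\D$. They place their queries according to the uniform distribution. If the data lie elsewhere, the answers need not say anything about the data.

\subsection{Two Barriers for Membership Queries}

There are two natural ways to avoid relying on the assumption, and both are known to forfeit the speedup.
\begin{itemize}
\item \textbf{Dropping it.} Feldman \cite{Fel09} showed that a distribution-free agnostic learner with queries can be simulated without them.
\item \textbf{Testing it.} A \emph{testable} learner \cite{RV23} must accept the uniform distribution and may reject any other, but whatever hypothesis it outputs must be near-optimal. Lange and Qiao \cite{LQ25} showed that a testable learner with queries yields a sample-based agnostic learner with polynomial overhead.
\end{itemize}
In particular, if learning sparse parities with noise (LSPN) is hard, neither approach can learn a class containing the $k$-variable parities in time $n^{o(k)}$.

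Both proofs use a distribution that is fitted to the labeling function point by point. In \cite{LQ25}, for example, $f$ is a random function, and the learner is shown only those points at which $f$ happens to agree with the true label. Flipping a single bit of such a point destroys the agreement.

\subsection{The Power of Membership Queries after Smoothing}

This suggests a smoothed analysis in the sense of Spielman and Teng \cite{ST04}. An adversary chooses any distribution $\D_0$ and any function $f$. An example is produced by drawing $z\sim\D_0$ and flipping each bit independently with probability $\sigma\le1/2$. The learner sees the resulting point $x$ and its label $f(x)$, but never $z$. We write $\rho=1-2\sigma$ and call the law $\D$ of $x$ \emph{$\rho$-smoothed}. Errors, including $\opt$, are measured under $\D$.

The value $\rho=0$ gives the uniform distribution, and $\rho=1$ gives the distribution-free setting. In between, the $\rho$-smoothed distributions are exactly the mixtures, with any number of components, of product distributions with coordinate means in $[-\rho,\rho]$. They include noisy codewords of an arbitrary code and, for suitable constant $\rho<1$, bounded-degree Ising models at any fixed temperature. We do not assume that $\D$ can be learned, or that the learner can sample from its conditional distributions.

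\begin{question}
How much of the power of membership queries survives when all we know about the distribution is that it is $\rho$-smoothed?
\end{question}

Our answer is in terms of the quantity
\[
d=d(\rho,\eps)\coloneqq\frac{\ln(1/\eps)}{\ln(1/\rho)}\le\frac{\ln(1/\eps)}{2\sigma}.
\]
The noise shrinks the mean of a $d$-variable parity by the factor $\eps$. We show that queries locate every correlated parity up to $O(d)$ variables, and that they do not help in finding the remaining ones.

\begin{theorem}[Theorem~\ref{thm:gl}, informal]\label{thm:gl-informal}
Given samples from an unknown $\rho$-smoothed distribution $\D$ and queries to $f:\bits^n\to[-1,1]$, one can compute in time $\poly(n,1/\eps)$ a list of $\poly(1/\eps)$ subsets of $[n]$ with the following property. Every $S$ with $|\E_\D[f\chi_S]|\ge\eps$ is within Hamming distance $O(d)$ of a member of the list.
\end{theorem}

Here $\chi_S(x)=\prod_{i\in S}x_i$, and the polynomials do not depend on $\rho$. For $\rho\le\eps^{C}$ with $C$ a large constant, the radius is less than one. So the theorem contains the Goldreich--Levin theorem as a special case. Searching the neighborhood of the list, and then boosting, gives agnostic learners.

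\begin{theorem}[Theorem~\ref{thm:learning}, informal]
Over every $\rho$-smoothed distribution, parities are agnostically learnable with queries in time $\poly(n/\eps)\cdot n^{O(d)}$. Decision trees of size $s$, even with parities at the nodes, are agnostically learnable with queries in time $\poly(ns/\eps)\cdot n^{O(d(\rho,\eps/s))}$.
\end{theorem}

For constant $\eps$, the class of all parities is thus learnable in polynomial time at any constant noise rate, and in time $2^{\tilde O(n^a)}$ at rate $\sigma=n^{-a}$. The distribution-free bound is $2^{O(n/\log n)}$ \cite{KMV08}. Without queries, smoothing cannot make the problem easier than learning parities with noise (LPN), since the uniform distribution is smoothed.

Theorem~\ref{thm:gl-informal} remains useful when there is very little noise. Corollary~\ref{cor:codes} gives an explicit class that is LPN-hard from samples, yet is agnostically learnable with queries in time $\poly(n,1/\eps)$ as soon as $O(\log(1/\eps))$ bits of each example are flipped on average. The same corollary learns decision trees in polynomial time when the noise consists of logarithmically many random steps along suitable fixed directions.

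Our last result shows that the exponent $O(d)$ is the right one, and that the option of rejecting the distribution does not lower it.

\begin{theorem}[Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}, informal]
Consider a testable learner for parities that must accept the uniform distribution and must be sound on $\rho$-smoothed distributions. If LSPN is hard, it needs time $n^{\Omega(d)}/\poly(n/\eps)$, even with queries. The same bound holds unconditionally if the learner has unrestricted membership queries but only statistical access to $\D$.
\end{theorem}

For example, let $\rho\le1/2$ and $\eps=1/n$. Under LSPN, the complexity of agnostically learning size-$n$ decision trees with queries is then $n^{\Theta(1+\log n/\log(1/\rho))}$. This interpolates between the polynomial upper bound of \cite{GKK08} and the $n^{\Omega(\log n)}$ lower bound of \cite{LQ25}.

\subsection{Technical Overview}

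As a warm-up, recall the algorithm of Kushilevitz and Mansour \cite{KM91,KM93}. It maintains a set $R$ of coordinates and a guess $U$ for $S\cap R$. The \emph{weight} of the guess is the mean squared Fourier coefficient at $U$ of the function obtained by fixing the coordinates outside $R$ according to a sample. The weight is estimated by rerandomizing the coordinates in $R$, and $R$ grows until it is all of $[n]$.

This fails for smoothed distributions. Let $\sigma$ be a small constant and let $\D_0$ be supported on a sparse code. The samples lie at distance $\sigma n\pm O(\sqrt n)$ from the code, and $f$ may be random at all other distances. If we rerandomize many more than $\sqrt n$ random coordinates of a sample, we see only these random values. We cannot undo the damage by moving back toward the code, which is unknown and may be hard to decode. So we have to determine almost all of $S$ while putting only a few coordinates into $R$.

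\paragraph{A hidden lower bound on the weight.}
View the noise as rerandomizing a hidden random set $N$ of coordinates. Rerandomizing $R$ in addition is the same as conditioning on $R\subseteq N$. From this we get a quantity $A(R)$, which the algorithm cannot observe, that is a lower bound on the weight $W$ of the correct guess and satisfies $A(\emptyset)\ge\eps^2$.

Adding a coordinate $i$ to $R$ splits the weight between two extensions of the guess. Let $p_i\le1/2$ be the share of the lighter one. Adding $i$ also distorts both $A$ and $W$, because it moves the queries away from $\D$. Both quantities are averages over $N$, so an entropy inequality applies to them. It shows that, while $A\ge\poly(\eps)$, the vector of distortions has Euclidean norm $O(\sqrt d)$.

\paragraph{Probing and correcting.}
The algorithm is a random walk with two kinds of step. If $\|p\|_2\gg\sqrt d$, it \emph{probes}: it picks $i$ with probability proportional to $p_i$ and extends the guess at random according to the weights. By Cauchy--Schwarz, the expected gain from the split exceeds the expected distortion.

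Otherwise it reports the set obtained by taking the heavier extension in every coordinate. This set may still be far from $S$, since the walk may be following a heavier parity. So the walk then \emph{corrects}: it picks $i$ with probability proportional to $p_i^2$ and takes the lighter extension. A successful correction is unlikely, but it multiplies $W$ by about $p_i$, and $W$ can never fall below $A$.

These effects are balanced by the potential $A^3/W^2$, which we set to zero after a wrong guess. The potential starts at $\eps^6$ or more and never exceeds $1$. Neither kind of step decreases it in expectation until it becomes very small or a set close to $S$ is reported. Hence the walk succeeds with probability $\Omega(\eps^6)$.

\subsubsection{A Noise-Stable Filter}

For the lower bound we use the filtering reduction of \cite{LQ25}, which keeps an example $(z,y)$ only if $y=f(z)$. A uniformly random $f$ no longer works, as smoothing erases the agreement. We need an $f$ that is stable under noise and still hard to predict from queries. We obtain one by rounding a random Gaussian polynomial of degree $k$. It keeps an $\Omega(\rho^{2k})$ correlation with a planted $k$-variable parity, while predicting it requires about as many queries as it has monomials.

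\subsection{Related Work and Discussion}

\paragraph{Goldreich--Levin beyond the uniform distribution.}
The algorithm extends to product distributions \cite{Bel91,Jac97}. Heidari and Khardon \cite{HK25} extend it to an orthonormal basis adapted to a given Bayesian network, and derive agnostic decision tree learners for difference-bounded tree networks. These methods sample from a model of $\D$. Awasthi, Feldman and Kanade \cite{AFK13} use local queries under unknown locally smooth distributions, but their learners are not agnostic. Recent work on graphical models \cite{CGMV26,FYYZ26} gives sample-based low-degree learners under high-temperature conditions. We know of no earlier query speedup for agnostic learning that holds over all smoothed distributions.

\paragraph{Approximate list decoding.}
If $\D_0$ is a single known point, Theorem~\ref{thm:gl-informal} is essentially approximate list decoding of the XOR code. Impagliazzo, Jaiswal, Kabanets and Wigderson \cite{IJKW10} solve that problem with the same radius, and their decoder is local. Our rule of fixing a partial guess and voting on each other coordinate resembles their direct product decoder. The new difficulty here is that every sample has its own hidden center. The $\sqrt n$ limit on rerandomization is analogous to the square root law of covert communication \cite{BGT13}.

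\paragraph{Queries in testable learning.}
Bun, Desai and Ferreira Pinto \cite{BDF26} use queries to make testable learners proper, at running times that match the improper sample-based ones. Klivans, Patel, Stavropoulos and Vasilyan \cite{KPSV26} show that queries help in learning halfspaces under distribution shift. Our lower bound at $\rho=1$ recovers the bounds of \cite{LQ25} for parities, juntas and decision trees. For these classes it also removes their requirement that the membership queries be statistical.

\paragraph{Other kinds of smoothing.}
Kalai, Samorodnitsky and Teng \cite{KST09} perturb the parameters of a product distribution after the target is fixed. Chandrasekaran et al.\ \cite{CKKMS24} weaken the benchmark by perturbing the inputs of the competing concept. In our model $f$ may depend on $\D$, and the benchmark is the ordinary $\opt$. A bound on the density of $\D$ cannot replace independent noise: at $\rho=1$, the hard distributions of Section~\ref{sec:lower} are pointwise within a factor $3$ of uniform.

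\subsubsection{Directions for Future Work}

We have not optimized the constants or the polynomial in Theorem~\ref{thm:gl}. For decision trees our bounds match when $\eps$ is polynomially small in the size, and we leave the case of constant $\eps$ open. It would also be interesting to have a version of Theorem~\ref{thm:gl} for quadratic polynomials over $\F_2$, or for Gaussian noise in $\mathbb{R}^n$. In the Gaussian case there are no preferred coordinates in which to make a correction.

\section{Preliminaries}

\subsection{Errors and Fourier Notation}

For $f,h:\bits^n\to\bits$, a distribution $\D$ and a class $\C$, let
\[
\err_\D(h)=\Pr_{x\sim\D}[h(x)\ne f(x)]=\tfrac12\bigl(1-\E_\D[fh]\bigr),
\qquad \opt=\min_{c\in\C}\err_\D(c).
\]
Hypotheses are circuits with no access to $f$, and they need not belong to $\C$.

We write $\U$ for the uniform distribution, $\langle f,g\rangle=\E_\U[fg]$ and $\widehat f(S)=\langle f,\chi_S\rangle$. The noise operator $\T_\rho$ maps $\chi_S$ to $\rho^{|S|}\chi_S$. The \emph{spectral norm} of $c$ is $\sum_S|\widehat c(S)|$. It is at most $2^{k/2}$ for a $k$-junta, and at most $s$ for a decision tree with $s$ leaves whose nodes query parities \cite{KM93}.

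For $R\subseteq[n]$, let $\Av_RF(x)$ be the average of $F$ over all points that agree with $x$ outside $R$. Thus $\Av_R\Av_{R'}=\Av_{R\cup R'}$. We write $R+i$ for $R\cup\{i\}$ and $(t)_+$ for $\max(t,0)$. The distance between sets $S$ and $S'$ is $|S\triangle S'|$.

\subsection{Smoothed Distributions}

\begin{definition}[Smoothed distribution]
Let $\rho\in[0,1]$ and let $\D_0$ be a distribution on $\bits^n$. Draw $z\sim\D_0$. Independently, form $N\subseteq[n]$ by including each coordinate independently with probability $\gamma\coloneqq1-\rho$. Obtain $x$ from $z$ by replacing the coordinates in $N$ with uniform bits. The law $\D$ of $x$ is the \emph{$\rho$-smoothing} of $\D_0$, and any such $\D$ is \emph{$\rho$-smoothed}.
\end{definition}

This is the same as flipping each bit with probability $\sigma=\gamma/2$. We put $\lambda\coloneqq\ln(1/\rho)\ge2\sigma$, with $1/\lambda=0$ when $\rho=0$. For every function $F$ and set $V$,
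\begin{equation}\label{eq:smooth}
\E_\D[F]=\E_{z,N}[\Av_NF(z)]=\E_z[\T_\rho F(z)],
\qquad\text{and hence}\qquad
\bigl|\E_\D[\chi_V]\bigr|\le\rho^{|V|}.
\end{equation}

A product distribution with means $\mu_i\in[-\rho,\rho]$ is the smoothing of the one with means $\mu_i/\rho$. This gives the description by mixtures in the introduction. To see that an Ising model with bounded degree and parameters is such a mixture, write each edge factor $e^{Jx_ux_v}$ as a multiple of $\sum_{b=\pm1}e^{ba(x_u+\sgn(J)x_v)}$, where $\cosh 2a=e^{2|J|}$.

\subsection{Testable Learning and Refutation}

\begin{definition}[$\rho$-testable learning with queries]\label{def:testable}
A \emph{$\rho$-testable learner} for $\C$ with excess error $\eps$ receives samples from $\D$ and queries to $f$, and outputs a hypothesis or $\bot$. For every $f:\bits^n\to\bits$ it satisfies:
\begin{itemize}
\item \emph{Completeness:} If $\D=\U$, it outputs $\bot$ with probability at most $1/10$.
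\item \emph{Soundness:} If $\D$ is $\rho$-smoothed, it outputs an $h$ with $\err_\D(h)>\opt+\eps$ with probability at most $1/10$.
\end{itemize}
\end{definition}

The case $\rho=1$ is testable learning with queries as in \cite{LQ25}, over the uniform distribution. An agnostic learner for all $\rho$-smoothed distributions is a $\rho$-testable learner that never rejects.

\begin{definition}[$k$-LSPN, refutation form]
The input is a source of independent pairs $(z,y)$ with $z\sim\U$. In the $\mathsf{structure}$ case there is a set $S$ of size $k$ such that, given $z$, we have $y=\chi_S(z)$ with probability $3/4$ and $y=-\chi_S(z)$ otherwise. In the $\mathsf{noise}$ case $y$ is an independent uniform sign. The task is to identify the case with probability at least $2/3$.
\end{definition}

The \emph{LSPN assumption} is that this takes time $n^{\Omega(k)}$ for $k\le\sqrt n$. Our statement about decision trees uses it only for $k\le\log_2n$.

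\section{List Decoding and Learning under Smoothed Distributions}

\subsection{A Goldreich--Levin Theorem for Every Smoothed Distribution}

In this section we prove our main theorem.

\begin{theorem}\label{thm:gl}
There is an algorithm with the following guarantee. It is given $\rho\in[0,1)$, $\eps,\delta\in(0,1/2]$, unlabeled samples from a $\rho$-smoothed distribution $\D$, and queries to $f:\bits^n\to[-1,1]$. It runs in time $\poly(n,1/\eps,\log(1/\delta))$ and outputs a list of $O\bigl(\eps^{-6}\log\frac1\eps\log\frac1{\eps\delta}\bigr)$ sets. With probability at least $1-\delta$, every $S$ with $|\E_\D[f\chi_S]|\ge\eps$ is within distance $O(\ln(1/\eps)/\lambda)$ of a set in the list. All implied constants are absolute.
\end{theorem}

For $U\subseteq R\subseteq[n]$, define the \emph{weight}
\[
q(R,U)\coloneqq\E_{x\sim\D}\Bigl[\bigl(\Av_R(f\chi_U)(x)\bigr)^2\Bigr].
\]
For $i\notin R$, the two extensions of $U$ are $U^{i,0}=U$ and $U^{i,1}=U+i$. We use the parameters
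\[
\tau=\frac{\eps^6}{2},\qquad
\ell=\frac{\ln(1/\tau)}{\lambda},\qquad
\kappa=10\sqrt\ell+\frac16,\qquad
\xi=\frac{\tau}{48\sqrt n}.
\]

To estimate a weight, draw $x\sim\D$ and let $x',x''$ be independent rerandomizations of $x$ on $R$. The product $f(x')\chi_U(x')f(x'')\chi_U(x'')$ lies in $[-1,1]$ and has mean $q=q(R,U)$. Let $\bar q$ be the average of $O(\xi^{-2}\log(n/\tau))$ such products, and return $w=(\bar q)_++\xi$. By Hoeffding's inequality, except with probability $\tau/(4n^2)$ the estimate is \emph{accurate}, meaning that
\begin{equation}\label{eq:accurate}
w>0\qquad\text{and}\qquad q\le w\le q+2\xi .
\end{equation}
The list consists of the sets reported by independent runs of Algorithm~\ref{alg:walk}.

\begin{algorithm}[h]
\caption{$\textsc{ProbeAndCorrect}(\rho,\eps)$}\label{alg:walk}
\begin{algorithmic}[1]
\State \textbf{Input:} samples from $\D$ and queries to $f$
\State \textbf{Output:} a sequence of reported subsets of $[n]$
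\State $R\gets\emptyset$, \ $U\gets\emptyset$, \ $j\gets0$.
\While{$(2/3)^j\ge\tau$}
  \For{each $i\notin R$}
    \State For $b\in\{0,1\}$, compute an estimate $w_i(b)$ of $q(R+i,U^{i,b})$.
    \State For $b\in\{0,1\}$, set $\pi_i(b)\gets w_i(b)/(w_i(0)+w_i(1))$.
    \State Let $v_i$ be a bit that maximizes $\pi_i$, and set $p_i\gets\pi_i(1-v_i)$.
  \EndFor
  \If{$\|p\|_2>2\kappa$} \Comment{probe}
    \State Draw $i\notin R$ with probability $p_i/\|p\|_1$, and then draw $b\sim\pi_i$.
  \Else \Comment{correct}
    \State Report $\widehat S=U\cup\{i\notin R:v_i=1\}$. If $R=[n]$, halt.
    \State Draw $i\notin R$ with probability $p_i^2/\|p\|_2^2$. Set $b\gets1-v_i$ and $j\gets j+1$.
  \EndIf
  \State $R\gets R+i$, \ $U\gets U^{i,b}$.
\EndWhile
\end{algorithmic}
\end{algorithm}

The vector $p$ is indexed by $[n]\setminus R$, and its norm is $0$ when $R=[n]$. A run has at most $n+1$ iterations, computes at most $2n^2$ estimates, and reports $O(\log(1/\eps))$ sets.

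\subsubsection{Properties of the Weights}

We first bound the effect of forcing one more coordinate into the noise set. The next lemma is a biased form of Chang's inequality \cite{Cha02}, and the proof follows the entropy argument of \cite{IMR14}.

\begin{lemma}\label{lem:chang}
Let $u:2^{[n]}\to[0,1]$ have mean $m=\E_N[u(N)]>0$. For $i\in[n]$, let $\beta_i=\E_N[u(N+i)]/m$. Then
\[
\sum_{i=1}^n\bigl(1-\min(\beta_i,1/\beta_i)\bigr)^2\le\frac{4\ln(1/m)}{\lambda}.
\]
\end{lemma}

\begin{proof}
If $\rho=0$, then $N=[n]$ and every $\beta_i$ is $1$. So assume $\rho>0$. Let $\nu$ be the law of $N$ reweighted by $u/m$. Its relative entropy with respect to the law of $N$ is $\E_\nu[\ln(u/m)]\le\ln(1/m)$. Under $\nu$, coordinate $i$ is present with probability $\gamma\beta_i$. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_i\KL(\gamma\beta_i\,\|\,\gamma)\le\ln(1/m),
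\]
where $\KL$ denotes the divergence between Bernoulli distributions. It remains to show that $\KL(\gamma\beta\,\|\,\gamma)\ge\frac\lambda4(1-\min(\beta,1/\beta))^2$.

Suppose $\gamma\le1/2$, so that $\lambda\le2\gamma$. The second derivative of $t\mapsto\KL(t\,\|\,\gamma)$ is at least $1/t$. Hence $\KL(t\,\|\,\gamma)\ge(t-\gamma)^2/(2\max(t,\gamma))$, and
\[
\KL(\gamma\beta\,\|\,\gamma)\ge\frac\gamma2\cdot\frac{(\beta-1)^2}{\max(\beta,1)}\ge\frac\lambda4\bigl(1-\min(\beta,1/\beta)\bigr)^2 .
\]

Suppose $\gamma>1/2$. We use the refinement of Pinsker's inequality in \cite{OW05}, which states that for all $t\in[0,1]$,
\[
\KL(t\,\|\,\gamma)\ge\frac{\ln((1-\rho)/\rho)}{1-2\rho}\,(t-\gamma)^2 .
\]
For $\rho<1/2$, concavity gives $\ln(1-\rho)\ge-2\rho\ln2\ge-2\rho\lambda$. So the fraction is at least $\lambda$, and $\KL(\gamma\beta\,\|\,\gamma)\ge\frac\lambda4(\beta-1)^2$. Finally, $|\beta-1|\ge1-\min(\beta,1/\beta)$.
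\end{proof}

Under the uniform distribution, the weights of the two extensions of $U$ add up to the weight of $U$. Under a smoothed distribution this is true up to a small total distortion.

\begin{lemma}\label{lem:split}
Suppose that $W\ge q(R,U)\ge\tau$ and that $w_i(b)$ is an accurate estimate of $q(R+i,U^{i,b})$ for all $i\notin R$ and $b\in\{0,1\}$. Let $r_i=(w_i(0)+w_i(1))/W$. Then
\[
\Bigl(\sum_{i\notin R}(1-1/r_i)_+^2\Bigr)^{1/2}\le2\sqrt\ell+\frac1{12}.
\]
\end{lemma}

\begin{proof}
Let $F=\Av_R(f\chi_U)$ and $u(N)=\E_z[\Av_N(F^2)(z)]\in[0,1]$. By \eqref{eq:smooth}, the mean of $u$ is $m=q(R,U)\ge\tau$. Parseval's identity in the single variable $x_i$ gives
\[
(\Av_{\{i\}}F)^2+(\Av_{\{i\}}(x_iF))^2=\Av_{\{i\}}(F^2).
\]
For $i\notin R$, taking expectations under $\D$ and using \eqref{eq:smooth} yields
\[
q(R+i,U^{i,0})+q(R+i,U^{i,1})=\E_N[u(N+i)]=\beta_im,
\]
with $\beta_i$ as in Lemma~\ref{lem:chang}. By \eqref{eq:accurate} and $W\ge m\ge\tau$, we have $r_i\le\beta_i+4\xi/\tau$. The function $r\mapsto(1-1/r)_+$ is nondecreasing and $1$-Lipschitz, so
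\[
(1-1/r_i)_+\le1-\min(\beta_i,1/\beta_i)+4\xi/\tau .
\]
Lemma~\ref{lem:chang} and the triangle inequality bound the norm by $2\sqrt\ell+4\xi\sqrt n/\tau=2\sqrt\ell+1/12$.
\end{proof}

Now fix a set $S$ with $|\E_\D[f\chi_S]|\ge\eps$. Let $g=f\chi_S$, and define
\[
A(R)\coloneqq\E_{z,N}\Bigl[\bigl(\Av_{N\cup R}\,g(z)\bigr)^2\Bigr]\in[0,1].
\]
This quantity appears only in the analysis.

\begin{lemma}\label{lem:hidden}
The following hold for every $R\subseteq[n]$.
\begin{enumerate}
\item $A(\emptyset)\ge\eps^2$.
\item $A(R)\le q(R,S\cap R)$.
\item If $A(R)\ge\tau$ and $a_i=A(R+i)/A(R)$, then $\bigl(\sum_{i\notin R}(1-a_i)_+^2\bigr)^{1/2}\le2\sqrt\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality and \eqref{eq:smooth}, $A(\emptyset)\ge(\E_{z,N}[\Av_Ng(z)])^2=(\E_\D[g])^2\ge\eps^2$. Applying Jensen's inequality to $\Av_N$ gives
\[
A(R)=\E_{z,N}\bigl[(\Av_N\Av_Rg(z))^2\bigr]\le\E_{z,N}\bigl[\Av_N\bigl((\Av_Rg)^2\bigr)(z)\bigr]=\E_\D\bigl[(\Av_Rg)^2\bigr].
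\]
The right side is $q(R,S\cap R)$, because $\Av_Rg=\chi_{S\setminus R}\cdot\Av_R(f\chi_{S\cap R})$. The third claim is Lemma~\ref{lem:chang} for $u(N)=\E_z[(\Av_{N\cup R}\,g(z))^2]$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gl}}

The main step is the analysis of a single run.

\begin{lemma}\label{lem:run}
Let $|\E_\D[f\chi_S]|\ge\eps$. With probability at least $\tau/2$, Algorithm~\ref{alg:walk} reports a set within distance $3600\,\ell$ of $S$.
\end{lemma}

\begin{proof}
We analyze the process in which every inaccurate estimate is replaced by an accurate one. It differs from the real run with probability at most $2n^2\cdot\tau/(4n^2)=\tau/2$.

\paragraph{The potential.}
Let $W$ be the estimate of $q(R,U)$ that was computed just before the walk moved to the state $(R,U)$. In the initial state let $W=1$. Thus $W\ge q(R,U)$ always. Define
\[
\Phi=\begin{cases}(2/3)^j\,A(R)^3/W^2&\text{if }U=S\cap R,\\[2pt] 0&\text{otherwise.}\end{cases}
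\]
By Lemma~\ref{lem:hidden}, initially $\Phi\ge\eps^6=2\tau$, and at all times
\begin{equation}\label{eq:phi}
\Phi\le(2/3)^jA(R)\le1 .
\end{equation}

Call an iteration \emph{live} if it starts with $\Phi\ge\tau$. By \eqref{eq:phi}, a live iteration passes the loop condition. Call it \emph{successful} if it reports a set $\widehat S$ with $|\widehat S\triangle S|<9\kappa^2$. A live iteration with $R=[n]$ reports $U=S$, so it is successful.

Condition on the past and on the estimates computed in a live iteration, and suppose that it is not successful. Let $\Phi'$ be the potential after its move. We claim that $\E[\Phi']\ge\Phi$.

\paragraph{The effect of one move.}
We have $U=S\cap R$ and $W\ge q(R,U)\ge A(R)\ge\tau$. So Lemmas~\ref{lem:split} and~\ref{lem:hidden} apply. With $r_i$ and $a_i$ as defined there, let
\[
e_i=1-\min(1,a_i)^3\min(1,1/r_i)^2 \qquad (i\notin R).
\]
Then $0\le e_i\le1$ and $e_i\le3(1-a_i)_++2(1-1/r_i)_+$. Therefore
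\begin{equation}\label{eq:loss}
\|e\|_2\le6\sqrt\ell+4\sqrt\ell+\tfrac16=\kappa .
\end{equation}
Let $s_i\in\{0,1\}$ indicate whether $i\in S$, and let $c_i=\pi_i(s_i)\in\{p_i,1-p_i\}$. A move $(i,b)$ with $b\ne s_i$ sets the potential to zero. The move $(i,s_i)$ replaces $W$ by $w_i(s_i)=c_ir_iW$. It therefore multiplies $A(R)^3/W^2$ by
\begin{equation}\label{eq:move}
\frac{a_i^3}{r_i^2c_i^2}\ge\frac{1-e_i}{c_i^2}.
\end{equation}

\paragraph{Probing.}
Suppose $\|p\|_2>2\kappa$. The move $(i,s_i)$ has probability $c_ip_i/\|p\|_1$. Since $c_i\le1-p_i$, we have
\[
\frac{1-e_i}{c_i}\ge(1-e_i)(1+p_i)\ge1+p_i-2e_i .
\]
By \eqref{eq:move}, Cauchy--Schwarz and \eqref{eq:loss},
\[
\frac{\E[\Phi']}{\Phi}\ge\sum_{i\notin R}\frac{p_i}{\|p\|_1}\,(1+p_i-2e_i)
\ge1+\frac{\|p\|_2^2-2\kappa\|p\|_2}{\|p\|_1}\ge1 .
\]

\paragraph{Correcting.}
Suppose $\|p\|_2\le2\kappa$, and let $V=\widehat S\triangle S=\{i\notin R:v_i\ne s_i\}$. The iteration is not successful, so $|V|\ge9\kappa^2$. For $i\in V$ we have $c_i=p_i$, and the move $(i,s_i)$ has probability $p_i^2/\|p\|_2^2$. The increase of $j$ costs a factor $2/3$. Hence
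\[
\frac{\E[\Phi']}{\Phi}\ge\frac23\sum_{i\in V}\frac{p_i^2}{\|p\|_2^2}\cdot\frac{1-e_i}{p_i^2}
\ge\frac23\cdot\frac{|V|-\kappa\sqrt{|V|}}{4\kappa^2}
\ge\frac23\cdot\frac{2|V|/3}{4\kappa^2}\ge1 .
\]
This proves the claim.

\paragraph{Conclusion.}
Freeze $\Phi$ at the start of the first iteration that is successful or not live. This happens after at most $n$ moves. By the claim, the frozen value has expectation at least $2\tau$. It is at most $1$ if the iteration is successful, and less than $\tau$ otherwise. So a successful iteration occurs with probability at least $\tau$, and in the real run with probability at least $\tau/2$.

In a successful iteration, $|\widehat S\triangle S|<9\kappa^2\le1800\,\ell+1/2$. The distance is an integer, so it is at most $3600\,\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gl}]
Call $S$ \emph{heavy} if $|\E_\D[f\chi_S]|\ge\eps$. Let $S_1,\dots,S_K$ be a maximal family of heavy sets with pairwise distances greater than $\ell$. By \eqref{eq:smooth}, $|\E_\D[\chi_{S_a}\chi_{S_b}]|\le\tau\le\eps^2/2$ for $a\ne b$. Let $\eta_a$ be the sign of $\E_\D[f\chi_{S_a}]$. Then
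\[
(K\eps)^2\le\Bigl(\E_\D\Bigl[f\sum_a\eta_a\chi_{S_a}\Bigr]\Bigr)^2\le\E_\D\Bigl[\Bigl(\sum_a\eta_a\chi_{S_a}\Bigr)^2\Bigr]\le K+\frac{K^2\eps^2}{2},
\]
so $K\le2/\eps^2$.

Run Algorithm~\ref{alg:walk} independently $\lceil(2/\tau)\ln(2/(\eps^2\delta))\rceil$ times, and output all reported sets. By Lemma~\ref{lem:run} and a union bound, with probability at least $1-\delta$ each $S_a$ is within distance $3600\,\ell$ of the list. By maximality, every heavy set is then within distance $3601\,\ell$ of the list. Since $\eps\le1/2$, we have $\ell\le7\ln(1/\eps)/\lambda$.

The bound on the list size follows from the number of runs. The number of samples and queries is $\tilde O(n^3\eps^{-18})\log(1/\delta)$, and the running time is polynomial in this number.
\end{proof}

\begin{remark}[The radius is optimal]
Let $\D_0$ be concentrated on the all-ones point and let $f\equiv1$. Every set of size at most $d=\ln(1/\eps)/\lambda$ is heavy. A list that covers these sets within distance $d/2$ has at least $\binom n{\le d}/\binom n{\le d/2}$ members. This is $n^{\Omega(d)}$ for $2\le d\le n^{1/3}$.
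\end{remark}

\subsection{List Decoding Implies Agnostic Learnability}

\begin{theorem}\label{thm:learning}
Let $\rho\in[0,1)$, $\eps,\delta\in(0,1/2]$ and $s\ge1$. Over every $\rho$-smoothed distribution, the following classes are agnostically learnable with queries, with excess error $\eps$ and confidence $1-\delta$.
\begin{enumerate}
\item The parities and their negations, properly, in time $\poly(n,1/\eps,\log(1/\delta))\cdot\binom{n}{\le r}$, where $r=O(\ln(1/\eps)/\lambda)$.
\item The Boolean functions of spectral norm at most $s$, in time $\poly(n,s/\eps,\log(1/\delta))\cdot\binom n{\le r}$, where $r=O(\ln(s/\eps)/\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $F:\bits^n\to[-1,1]$, a \emph{$\theta$-cover} is a collection of sets that contains $\emptyset$ and every $S$ with $|\E_\D[F\chi_S]|\ge\theta$. We obtain one by applying Theorem~\ref{thm:gl} with threshold $\theta$ and listing the Hamming balls around its output. A sample of size $O(\theta^{-2}(n+\log(1/\delta')))$ estimates the correlations of $F$ with all parities to within $\theta/4$, except with probability $\delta'$. We divide the failure probability $\delta$ among the calls below, and assume that all of them succeed.

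For the first claim, compute an $\eps$-cover for $f$ and output the signed parity from it with the best empirical correlation. If the optimal correlation is at least $\eps$, the optimal parity is in the cover, and we lose at most $\eps/2$ in correlation. Otherwise our output has correlation at least $-\eps/4$. In both cases the excess error is at most $\eps$.

For the second claim we use distribution-specific agnostic boosting \cite{KK09,Fel10}, whose short proof we include. Let
\[
\theta=\eps/s,\qquad \omega(t)=\min(1,(1-t)_+),\qquad \varphi(t)=\int_t^\infty\omega(t')\,dt' .
\]
Start with the function $H\equiv0$. In each round let $h=\sgn(H)$, with $\sgn(0)=1$, and let $F=f\cdot\omega(fH)$. One query to $f$ evaluates $F$ at any point. Compute a $\theta$-cover for $F$. Estimate $\E_\D[Fg]$ to within $\theta/4$ for $g=-h$ and for each $g=\pm\chi_S$ with $S$ in the cover. If some estimate is at least $3\theta/4$, replace $H$ by $H+\frac\theta2g$ and continue. Otherwise output $h$.

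The derivative $\varphi'=-\omega$ is $1$-Lipschitz. So an update decreases $\E_\D[\varphi(fH)]$ by at least $\frac\theta2\E_\D[Fg]-\frac{\theta^2}8\ge\frac{\theta^2}8$. This expectation starts at $1/2$ and is nonnegative, so there are at most $4/\theta^2$ updates. Each adds polynomially many gates to the circuit for $H$.

At termination, $|\E_\D[F\chi_S]|\le\theta$ for every $S$, and $\E_\D[-Fh]\le\theta$. Hence $\E_\D[F(c-h)]\le s\theta+\theta\le2\eps$ for every $c$ in the class. Moreover $F(c-h)\ge f(c-h)$ pointwise. Indeed, if $h(x)\ne f(x)$ then $\omega(f(x)H(x))=1$, and if $h(x)=f(x)$ then $f(x)(c(x)-h(x))\le0$ and $\omega\le1$. Therefore
\[
\err_\D(h)-\err_\D(c)=\tfrac12\E_\D[f(c-h)]\le\eps.\qedhere
\]
\end{proof}

\subsection{Polynomial Time from Logarithmically Many Flips}

The search through Hamming balls is the only step above that can take superpolynomial time. It can sometimes be replaced by decoding.

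Identify $\bits^n$ with $\F_2^n$, and sets with their indicator vectors. Fix explicit matrices $G\in\F_2^{n\times m}$ of rank $n$, with $m=O(n)$, such that the code $\{G^{\top}S:S\in\F_2^n\}$ is decodable in polynomial time from $\alpha m$ errors, for a constant $\alpha>0$. Such codes are constructed in \cite{Spi96}.

\begin{corollary}\label{cor:codes}
There is a constant $C$ such that the following hold for $\sigma,\eps\in(0,1/2]$ and $s\ge1$.
\begin{enumerate}
\item If $\sigma m\ge C\ln(1/\eps)$, the class $\{\pm\chi_{G^{\top}S}:S\in\F_2^n\}$ is agnostically learnable with queries in time $\poly(n,1/\eps)$ over every $(1-2\sigma)$-smoothed distribution on $\F_2^m$.
\item Let $x=z+Ge$, where $z\in\F_2^n$ has an arbitrary distribution and $e\sim\mathrm{Bern}(\sigma)^m$ is independent of $z$. If $\sigma m\ge C\ln(s/\eps)$, the Boolean functions of spectral norm at most $s$ are agnostically learnable with queries over the law of $x$ in time $\poly(n,s/\eps)$.
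\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\lambda\ge2\sigma$. If $\sigma m\ge C\ln(1/\theta)$ and $C$ is large, the radius in Theorem~\ref{thm:gl} at threshold $\theta$ is at most $\alpha m$. Decoding each member of the list then recovers every codeword whose parity has absolute correlation at least $\theta$. The first claim follows by taking $\theta=\eps$ and selecting among the decoded codewords and $0$, as in Theorem~\ref{thm:learning}.

For the second claim, replace each sample $x$ by a uniformly random $y\in\F_2^m$ with $Gy=x$. Then $y$ has the law of $y_0+e$, where $y_0$ is a uniform preimage of $z$ independent of $e$. So the law of $y$ is $(1-2\sigma)$-smoothed. Also $\chi_S(Gy)=\chi_{G^{\top}S}(y)$. Applying the previous paragraph to $y\mapsto F(Gy)$ and solving for $S$ gives a $\theta$-cover for any $F$ in polynomial time. Now apply the boosting procedure from Theorem~\ref{thm:learning} with $\theta=\eps/s$.
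\end{proof}

Without queries, the class in the first claim is as hard to learn as LPN in dimension $n$, already over the uniform distribution. To see this, replace each LPN point by a uniform preimage under $G$ and keep its label. Thus, assuming LPN is hard, the equivalence between queries and samples in \cite{Fel09} fails once $O(\log(1/\eps))$ random bits of each example are flipped.

\section{Matching Lower Bounds}\label{sec:lower}

We prove two lower bounds from one construction. The first is a reduction from LSPN. The second is unconditional and holds in a statistical query model that we define next.

\subsection{Generalized Statistical Queries}

\begin{definition}[Generalized statistical query]
A \emph{generalized statistical query} is a function $\phi(x,f)\in[-1,1]$ of a point and the entire truth table of $f$. An oracle with tolerance $\zeta\in(0,1)$ answers it with any number within $\zeta$ of $\E_{x\sim\D}[\phi(x,f)]$. A learner in this model has no other access to $f$ or $\D$, and must satisfy its guarantees for every such oracle.
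\end{definition}

A membership query at $x_0$ is the special case $\phi(x,f)=f(x_0)$. The five types of MQ-SQ in \cite{LQ25} are special cases too, with no condition on their customized distributions.

\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1]$, $1\le k\le n$ and $0<\eps\le\rho^{2k}/100$. Let $\C$ contain all parities of $k$ variables, and let $\A$ be a $\rho$-testable learner for $\C$ with excess error $\eps$.
\begin{enumerate}
\item If $\A$ uses samples and membership queries and runs in time $t$, then either $t=\Omega(\eps^2\binom nk)$, or $k$-LSPN can be solved in time $\poly(n,t,1/\eps)$.
\item If $\A$ makes at most $t\ge1$ generalized statistical queries with tolerance $\zeta$, then, whatever its running time,
\[
t\cdot\Bigl(\frac1{\zeta^2}+\frac{\ln(4/\zeta)}{\eps^2}\Bigr)=\Omega\Bigl(\binom nk\Bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{A Noise-Stable Random Function}

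Let $\M$ be a family of $M$ distinct $k$-subsets of $[n]$. Draw independent standard Gaussians $g=(g_V)_{V\in\M}$, and set
\[
X(x)=\frac1{\sqrt M}\sum_{V\in\M}g_V\chi_V(x).
\]
Given $g$, choose the values $f(x)\in\bits$ independently, with $\E[f(x)\mid g]=\sin X(x)$.

\begin{lemma}\label{lem:stable}
This random function has the following properties.
\begin{enumerate}
\item For every fixed $h:\bits^n\to\bits$, we have $\Pr[|\langle f,h\rangle|>\eps]\le4e^{-\eps^2M/8}$.
\item With probability $1-O(1/M)$, we have $\sum_{V\in\M}\widehat f(V)^2\ge1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $g$, the quantity $\langle\sin X,h\rangle$ is odd, so its mean is zero. It is $M^{-1/2}$-Lipschitz, since $\E_\U|X-X'|\le\|g-g'\|_2/\sqrt M$ by Parseval's identity. By Gaussian concentration, its absolute value exceeds $\eps/2$ with probability at most $2e^{-\eps^2M/8}$. Given $g$, Hoeffding's inequality shows that $|\langle f-\sin X,h\rangle|>\eps/2$ with probability at most $2e^{-\eps^22^n/8}$. The first claim follows because $M\le2^n$.

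Each $X(x)$ is a standard Gaussian, so $\E[\langle f,X\rangle]=\E[X(x)\sin X(x)]=e^{-1/2}>0.6$. By Bessel's inequality, the squared norm of the gradient of $\langle\sin X,X\rangle$ with respect to $g$ is
\[
\frac1M\sum_{V\in\M}\langle\sin X+X\cos X,\chi_V\rangle^2\le\frac{\E_\U[1+X^2]}{M}.
\]
The Gaussian Poincar\'e inequality then bounds the variance of $\langle\sin X,X\rangle$ by $2/M$. Choosing $f$ given $g$ adds variance at most $2^{-n}\le1/M$. Also, $\langle X,X\rangle$ has mean $1$ and variance $2/M$. By Chebyshev's inequality, with probability $1-O(1/M)$ we have $\langle f,X\rangle\ge1/2$ and $\langle X,X\rangle\le2$. In that case Cauchy--Schwarz gives
\[
\sum_{V\in\M}\widehat f(V)^2\ge\frac{\langle f,X\rangle^2}{\langle X,X\rangle}\ge\frac18.\qedhere
\]
\end{proof}

For a set $S$ of size $k$, let $\D_{f,S}$ be the $\rho$-smoothing of the distribution whose mass at $z$ is proportional to $1+\frac12f(z)\chi_S(z)$. By \eqref{eq:smooth}, every function $\phi$ satisfies
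\begin{equation}\label{eq:filtered}
\E_{\D_{f,S}}[\phi]=\frac{\E_\U[\phi]+\frac12\langle\T_\rho\phi,f\chi_S\rangle}{1+\frac12\widehat f(S)}.
\end{equation}

\begin{lemma}\label{lem:planted}
Fix $S$ of size $k$. Let $\eps\le\rho^{2k}/100$ and $M\ge C/\eps^2$ for a large constant $C$. With probability at least $0.99$ over $f$, we have $\E_{\D_{f,S}}[f\chi_S]\ge5\eps$. In that event, every $h$ with error at most $\opt+\eps$ under $\D_{f,S}$ satisfies $\E_{\D_{f,S}}[fh]\ge3\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}, with probability at least $0.99$ we have both $|\widehat f(S)|\le\eps$ and
\[
\langle\T_\rho(f\chi_S),f\chi_S\rangle=\sum_V\widehat f(V)^2\rho^{|V\triangle S|}\ge\frac{\rho^{2k}}8\ge12.5\,\eps .
\]
Then \eqref{eq:filtered} gives $\E_{\D_{f,S}}[f\chi_S]\ge(6.25\,\eps-\eps)/1.005\ge5\eps$. The last claim holds because $\chi_S\in\C$ and excess error $\eps$ costs at most $2\eps$ in correlation.
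\end{proof}

\subsection{Smoothed Testable Learning Implies Refutation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Let $M=\lceil Ct/\eps^2\rceil$ for a large constant $C$. If $M>\binom nk$, the first alternative holds. Otherwise take any family $\M$ of $M$ sets of size $k$, and draw $g$. We draw each value of $f$ when it is first needed and store it. This takes time $\poly(n,M)$ per value, and polynomial precision changes the probabilities below negligibly.

To produce a sample, draw LSPN pairs $(z,y)$ until $y=f(z)$. Apply the noise to $z$ to obtain $x$, and return $(x,f(x))$. Each pair is kept with probability at least $1/4$. So we may stop after a polynomial number of pairs in total, at a cost of $0.01$ in success probability. Given $f$, the samples are independent. Their law $\D$ is $\D_{f,S}$ in the $\mathsf{structure}$ case and $\U$ in the $\mathsf{noise}$ case.

Run $\A$ on these samples, answering its queries with $f$. If it outputs $\bot$, answer $\mathsf{structure}$. If it outputs $h$, use $O(1/\eps^2)$ fresh samples to estimate $\E_\D[fh]$ to within $\eps/2$ with probability $0.99$. Answer $\mathsf{structure}$ if the estimate is at least $2\eps$, and $\mathsf{noise}$ otherwise.
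\begin{itemize}
\item \textbf{Structure:} The distribution $\D_{f,S}$ is $\rho$-smoothed. By soundness and Lemma~\ref{lem:planted}, with probability at least $0.89$ the learner outputs either $\bot$ or an $h$ with $\E_\D[fh]\ge3\eps$.
\item \textbf{Noise:} By completeness, the learner outputs a hypothesis with probability at least $0.9$. Its sample points are uniform given $f$, so they are independent of $f$. Fix these points and the learner's coins. It reads at most $t$ values of $f$, so it has at most $2^t$ possible outputs. By Lemma~\ref{lem:stable}, all of them satisfy $|\langle f,h\rangle|\le\eps$, except with probability $2^t\cdot4e^{-\eps^2M/8}\le0.01$.
\end{itemize}
In both cases the answer is correct with probability at least $0.87$.
\end{proof}

\subsection{An Unconditional Lower Bound}

The second part combines the same construction with the orthogonality argument of \cite{BFJKMR94}.

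\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Let $\M$ contain all $M=\binom nk$ sets of size $k$. Suppose for contradiction that $M\ge Ct(\zeta^{-2}+\eps^{-2}\ln(4/\zeta))$ for a large constant $C$.

Draw $f$ and run $\A$ on $(f,\U)$, rounding each answer to the nearest multiple of $\zeta$. There are at most $4/\zeta$ possible answers to each query. So for fixed coins there are at most $(4/\zeta)^t$ possible outputs. By completeness and Lemma~\ref{lem:stable}, with probability at least $0.89$ this run outputs a hypothesis $h$ with $|\langle f,h\rangle|\le\eps$.

Now fix $f$ and any $\phi:\bits^n\to[-1,1]$, and let $\psi=\T_\rho\phi-\E_\U[\phi]$. Then $\langle\psi,\psi\rangle\le1$, and \eqref{eq:filtered} gives
\[
\Bigl|\E_{\D_{f,S}}[\phi]-\E_\U[\phi]\Bigr|=\frac{\frac12|\langle\psi,f\chi_S\rangle|}{1+\frac12\widehat f(S)}\le|\langle\psi,f\chi_S\rangle| .
\]
The functions $f\chi_S$ are orthonormal. Hence, for any $\eta>0$, the left side exceeds $\eta$ for at most $1/\eta^2$ sets $S$.

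Apply this with $\eta=\zeta/2$ to each query $\phi(\cdot,f)$ of the run, and with $\eta=\eps$ to $\phi=fh$. Draw $S\in\M$ uniformly and independently. Except with probability $(4t/\zeta^2+1/\eps^2)/M\le0.01$, every answer in the run is also valid for $\D_{f,S}$, and $\E_{\D_{f,S}}[fh]\le\langle f,h\rangle+\eps$.

Consider the oracle for $(f,\D_{f,S})$ that returns the rounded uniform answer whenever it is valid, and the exact answer otherwise. With probability at least $0.87$ over $f$, $S$ and the coins, the event of Lemma~\ref{lem:planted} holds and $\A$ outputs an $h$ with $\E_{\D_{f,S}}[fh]\le2\eps$ under this oracle. Such an $h$ has error greater than $\opt+\eps$. By averaging, soundness fails for some fixed $f$ and $S$.
\end{proof}

\subsection{Combining the Bounds}

\begin{corollary}\label{cor:tight}
Under the LSPN assumption, the following are the optimal running times with membership queries, up to $\poly(n/\eps)$ factors. They apply both to agnostic learning over all $\rho$-smoothed distributions and to $\rho$-testable learning.
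\begin{enumerate}
\item For parities, with $0<\rho<1$, $\eps\le10^{-4}$ and $d=\ln(1/\eps)/\lambda\le\sqrt n$, the time is $n^{\Theta(d)}$.
\item For decision trees of size $n$, with $0<\rho\le1/2$ and $\eps=1/n$, the time is $n^{\Theta(\ln n/\lambda)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:learning}, whose learners never reject. For the lower bounds, let
\[
k=\Bigl\lfloor\frac{\ln(1/(100\eps))}{2\lambda}\Bigr\rfloor .
\]
Then $\eps\le\rho^{2k}/100$, and $d/4-1\le k\le d/2$ whenever $\eps\le10^{-4}$. If $k=0$, the claimed bounds are polynomial and there is nothing to prove. Otherwise apply the first part of Theorem~\ref{thm:lower}, noting that $\binom nk\ge n^{k/2}$ for $k\le\sqrt n$. In the second claim $k\le\log_2n$, so every parity of $k$ variables is a decision tree of size at most $n$.
\end{proof}

\end{document}
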